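\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage{textcomp}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\parsimonious}{\leq_{\mathit{par}}^{p}}
\newcommand{\randomized}{\leq_{\mathit{ran}}^{p}}
\newcommand{\sharpsat}{\#\mathrm{SAT}}
\newcommand{\sharptrp}{\#\mathrm{TRP}}
\newcommand{\NOR}{\mathrm{NOR}}
\newcommand{\A}{\mathcal{A}}

\begin{document}

\title{A Short Parsimonious Reduction from Satisfiability to the
Tantrix\texttrademark\ Rotation Puzzle Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Baumeister and Rothe~\cite{BR1} showed that a boolean formula can be turned,
in polynomial time, into a Tantrix\texttrademark\ rotation puzzle (with
holes allowed) that has as many solutions as the formula has satisfying
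assignments. We give a short, self-contained proof of their theorem. It rests
on the observation that a solid block of identical Chin tiles has exactly six
solutions, all given by one linear formula. Contacts between such blocks
impose linear equations, and a grid of blocks expresses an exact cover
problem. The puzzles constructed use three colors, and copies of only two of
the 56 tiles.
\end{abstract}

\section{Introduction}

In a Tantrix\texttrademark\ rotation puzzle, hexagonal tiles with three
colored lines each lie at prescribed positions. The player has to turn them
in place until the colors agree wherever two tiles touch. As in the earlier
work on this problem, a puzzle may have holes and may contain many copies of
the same tile.

Holzer and Holzer~\cite{HH} established the NP-completeness of the problem by
simulating boolean circuits. Their reduction does not preserve the number of
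solutions. Baumeister and Rothe~\cite{BR1} modified it so that it does, and
concluded that recognizing the uniquely solvable puzzles is DP-complete under
randomized reductions. In~\cite{BR2} they obtained the same results for three
colors, and for a two-color variant with a different tile set. These are the
closest earlier results, and the only proofs of the theorem that we know of.
All of them simulate circuits. The proof in~\cite{BR1} has eight subpuzzles
(WIRE, MOVE, COPY, CROSS, NOT, AND, BOOL, and TEST), and most of its work
consists in following orientations from tile to tile, for each combination of
input colors, to rule out superfluous solutions.

We replace this analysis by one lemma about three mutually adjacent copies of
a single tile. The lemma implies that a solid block of these tiles is rigid:
it has six states and no further freedom. Four of the states encode a pair of
independent bits, so a block is already a wire crossing. A contact between two
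blocks equates their first bits, their second bits, or the sums of their bits,
depending on where it is placed. A second tile supplies constants. This is
enough to lay out a system of equations as a grid, with rows for the variables
and columns for the equations. No signal has to be bent or split, and no
hardness result for a planar problem is needed. Since only three colors occur,
the argument also gives the three-color reduction theorem of~\cite{BR2}. It
does not cover the two-color variant or puzzles without holes.

Several ingredients are borrowed. The formal model is Holzer and Holzer's.
Describing tiles by color sequences, and excluding orientations by means of a
tile that lacks certain substrings, are techniques of Baumeister and Rothe.
Exact cover is one of Karp's problems~\cite{Kar}, and it is known to be hard
under parsimonious reductions, see, e.g., Hunt et al.~\cite{HMRS}; we include
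a proof. Letting variables and constraints run in transverse directions is a
common layout, used for instance by Takenaga and Walsh~\cite{TW} for Tetravex.

Section~\ref{sec:prelims} fixes the notation, Section~\ref{sec:main} contains
the reduction, and Section~\ref{sec:unique} draws the consequence for unique
solvability.

\section{Preliminaries}
\label{sec:prelims}

\subsection{Complexity-Theoretic Notions}

For a boolean formula $\varphi$ over $\neg,\wedge,\vee$, let
$\sharpsat(\varphi)$ be the number of its satisfying assignments. A string
that encodes no formula is treated as a fixed unsatisfiable formula. The class
DP consists of the differences of two NP sets.

\begin{definition}
For functions $f,g:\{0,1\}^*\to\mathbb{N}$, a \emph{parsimonious reduction}
from $f$ to $g$ is a polynomial-time computable map $\rho$ with
$f=g\circ\rho$. We write $f\parsimonious g$ if there is one.
\end{definition}

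\subsection{The Rotation Puzzle Problem and Its Variants}

We use the hexagonal coordinates of~\cite{HH,BR1}. Positions are pairs
$(u,w)\in\mathbb{Z}^2$. The edges of a position are numbered $1,\dots,6$
clockwise, and the adjacent positions across them are obtained by adding,
respectively,
\[
(0,1),\quad (1,1),\quad (1,0),\quad (0,-1),\quad (-1,-1),\quad (-1,0).
\]
Thus, for $k\in\{1,2,3\}$, edge $k$ of a position is edge $k+3$ of its
neighbor. Three mutually adjacent positions form a \emph{triangle}.

An orientation of a tile is described by its \emph{color sequence}, which
lists the colors on edges $1,\dots,6$. Rotating the tile shifts the sequence
cyclically. We need the following two tiles, where $\mathtt{r}$, $\mathtt{b}$,
and $\mathtt{y}$ stand for red, blue, and yellow:
\[
\text{the \emph{Chin} }\ \mathtt{rbyryb}
\qquad\text{and}\qquad
\text{the \emph{Sint} }\ \mathtt{byryrb}.
\]
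Both belong to the set $T$ of the 56 Tantrix\texttrademark\ tiles (they are
$t_7$ and $t_{11}$ in~\cite{BR2}). From now on, ``Chin'' and ``Sint'' refer to
these two. Each has six different color sequences, so it makes no difference
whether we count rotations or color sequences.

\begin{definition}
A \emph{puzzle} is a map $\A$ from a finite subset of $\mathbb{Z}^2$ to $T$. A
\emph{solution} chooses an orientation for each tile so that any two adjacent
tiles \emph{match}, i.e., have the same color on their joint edge. The number
of solutions is denoted by $\sharptrp(\A)$, and $\textup{Unique-TRP}$ is the
set of puzzles with $\sharptrp(\A)=1$.
\end{definition}

\section{Satisfiability Parsimoniously Reduces to Rotation Puzzles Made of
Chins and Sints}
\label{sec:main}

The following is the main theorem of~\cite{BR1}, with an added restriction on
the tiles.

\begin{theorem}
\label{thm:main}
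$\sharpsat\parsimonious\sharptrp$. Moreover, the reduction can be chosen so
that its puzzles contain only copies of the Chin $\mathtt{rbyryb}$ and the
Sint $\mathtt{byryrb}$.
\end{theorem}

Sections~\ref{sec:block} to~\ref{sec:pin} describe the subpuzzles, all of
which appear in Figure~\ref{fig:all}. Section~\ref{sec:proof} assembles them.

\begin{figure}[ht]
\[
\begin{array}{r|ccccccccc}
w=8&\circ&\circ&\circ&\circ&\circ&\circ& & &\circ\\
7& & &A&Y& & & & & \\
6& & &\ast& & & & & & \\
5&\circ&\circ&\circ&\circ&\circ&\circ& & &\circ\\
4&\circ&\circ&\circ&\circ&\circ&\circ& & &\circ\\
3&\circ&\circ&\circ&\circ&\circ&P_0& & &\circ\\
2&\circ&\circ&\circ&\circ&\circ&P_1& &X&\circ\\
1&\circ&\circ&\circ&\circ&\circ&\circ&X& &\circ\\
0&\circ&\circ&\circ&\circ&\circ&\circ& & &\circ\\ \hline
u=&0&1&2&3&4&5&6&7&8
\end{array}
\]
\caption{A block and the borders of the next blocks. Positions are adjacent
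horizontally, vertically, and along the rising diagonal; blank positions are
empty. An X-WIRE occupies the two positions $X$, a Y-WIRE occupies $\ast$ and
$Y$, and an ADD occupies $\ast$ and $A$. All tiles are Chins, except that one
of $P_0$ and $P_1$ may hold a Sint.}
\label{fig:all}
\end{figure}

\subsection{Block Subpuzzles}
\label{sec:block}

Identify the colors with integers: $\mathtt{r}=0$, $\mathtt{b}=1$, and
$\mathtt{y}=-1$. The Chin becomes $(0,1,-1,0,-1,1)$, and its six orientations
are the sequences $(c,-c)$ in which $c$ is one of
\[
\pm(0,1,-1),\qquad \pm(-1,1,0),\qquad \pm(1,0,1).
\]
We name these orientations in a way that depends on the position. A
\emph{state} is one of the six vectors $s=(\alpha,\beta,\gamma)$ with one
entry $\pm1$ and two entries $0$. A Chin at $(u,w)$ is \emph{in state $s$} if
the colors on its edges $1,2,3$ are
\begin{equation}
\label{eq:state}
c_s(u,w)=\alpha(-1)^{u}\,(0,1,-1)+\beta(-1)^{w}\,(-1,1,0)
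+\gamma(-1)^{u+w}\,(1,0,1).
\end{equation}
At every position, this is a bijection between states and orientations.

\begin{lemma}
\label{lem:rigid}
\begin{enumerate}
\item Adjacent Chins in the same state match.
\item If three Chins form a triangle and match pairwise, they are in the same
state.
\end{enumerate}
\end{lemma}

\begin{proof}
The first, second, and third entries of~\eqref{eq:state} change sign when
$(u,w)$ is moved by $(0,1)$, $(1,1)$, and $(1,0)$, respectively. Opposite
edges of a Chin have colors of opposite sign, so edge $k$ of a tile agrees
with edge $k+3$ of its neighbor. This proves the first part.

The cyclic substrings of length two of $\mathtt{rbyryb}$ are $\mathtt{rb}$,
$\mathtt{by}$, $\mathtt{yr}$, $\mathtt{ry}$, $\mathtt{yb}$, and $\mathtt{br}$.
Hence two consecutive edges of a Chin have different colors, and these colors
determine its orientation. Any two of the three joint edges in a triangle are
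consecutive on one tile, so the three joint edges have three different colors.
The orientation of one tile gives two of these colors, hence the third, and
hence the orientations of the other two tiles. There is thus at most one way
to complete the triangle. By the first part, giving all three tiles the same
state is such a way.
\end{proof}

The \emph{block} $B_{i,j}$, in \emph{row} $i$ and \emph{column} $j$, occupies
the positions $(8j,8i)+\{0,\dots,5\}^2$. Formula~\eqref{eq:state} has period
two in both coordinates, so we may give positions relative to the corner
$(8j,8i)$. A block is filled with Chins, except that one of the positions
$(5,2)$ and $(5,3)$ may hold a Sint.

In any solution, all Chins of a block have the same state, which we call the
\emph{state of the block}. Indeed, by Lemma~\ref{lem:rigid} the state spreads
from triangle to triangle through $\{0,\dots,4\}\times\{0,\dots,5\}$. A Chin
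at $(5,w)$ with $w\geq1$ forms a triangle with $(4,w-1)$ and $(4,w)$, and
$(5,0)$ forms one with $(4,0)$ and $(5,1)$.

The four states with $\gamma=0$ are called \emph{boolean}. We write them as
pairs of bits:
\begin{equation}
\label{eq:bits}
[x,y]=(y-x,\;x+y-1,\;0),\qquad x,y\in\{0,1\}.
\end{equation}

\subsection{Wire and Gate Subpuzzles}
\label{sec:link}

A \emph{link} consists of two adjacent Chins, called \emph{tips}, in the gap
between two blocks. An X-WIRE links $B_{i,j}$ to $B_{i,j+1}$, while a Y-WIRE
or an ADD links $B_{i,j}$ to $B_{i+1,j}$. A gap holds at most one link.
Table~\ref{tab:links} gives the positions.

\begin{table}[ht]
\centering
\small
\begin{tabular}{l|cc|cc|cc}
Link & First tip & Base & Second tip & Base & $f(\alpha,\beta,\gamma)$ &
$f([x,y])$\\ \hline
X-WIRE & $(6,1)$ & $(5,0),(5,1)$ & $(7,2)$ & $(8,2),(8,3)$ & $\alpha-\beta$ &
$1-2x$\\
Y-WIRE & $(2,6)$ & $(1,5),(2,5)$ & $(3,7)$ & $(3,8),(4,8)$ & $\alpha+\beta$ &
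$2y-1$\\
ADD & $(2,6)$ & $(1,5),(2,5)$ & $(2,7)$ & $(2,8),(3,8)$ & $\gamma-\beta$ &
$1-x-y$
\end{tabular}
\caption{The three links, in coordinates relative to $B_{i,j}$.}
\label{tab:links}
\end{table}

A tip touches only the other tip and the two Chins listed as its \emph{base}.
It forms a triangle with its base, so in any solution it has the state of the
block containing that base. We count it as a Chin of this block.

\begin{lemma}
\label{lem:link}
Let the tips of a link be in states $s$ and $s'$.
\begin{enumerate}
\item If the tips of an X-WIRE or a Y-WIRE match and one of $s,s'$ is boolean,
so is the other.
\item For $s=[x,y]$ and $s'=[x',y']$, the tips match if and only if
\[
x=x'\ \ \text{(X-WIRE)},\qquad y=y'\ \ \text{(Y-WIRE)},\qquad
x+y=x'+y'\ \ \text{(ADD)}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The joint edge is edge $2$ of the first tip for the wires, and edge $1$ for
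ADD. By~\eqref{eq:state}, the first tip gives it the color $f(s)$ listed in
Table~\ref{tab:links}. By the first part of Lemma~\ref{lem:rigid}, the second
tip gives it the color $f(s')$. So the tips match if and only if
$f(s)=f(s')$. The first claim follows because, for either wire, $f(s)\neq0$
exactly when $s$ is boolean. The second follows from the last column of the
table, which is obtained by substituting~\eqref{eq:bits}.
\end{proof}

\subsection{Input and Output Subpuzzles}
\label{sec:pin}

A block is \emph{pinned to $0$} if it has a Sint at $(5,3)$, and \emph{pinned
to $1$} if it has a Sint at $(5,2)$.

\begin{lemma}
\label{lem:pin}
Let a block be pinned to $e\in\{0,1\}$, and let its Chins be in state $s$. The
Sint has exactly one orientation matching all its neighbors if $s=[e,e]$, and
none otherwise.
\end{lemma}

\begin{proof}
The Sint, at $(5,w)$, has neighboring tiles precisely across its edges
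$4,5,6,1$. By Lemma~\ref{lem:rigid}, they demand the four colors that a Chin
in state $s$ would show there. These form a cyclic substring of
$\mathtt{rbyryb}$. The cyclic substrings of length four of the Sint are
\[
\mathtt{byry},\quad \mathtt{yryr},\quad \mathtt{ryrb},\quad
\mathtt{yrbb},\quad \mathtt{rbby},\quad \mathtt{bbyr}.
\]
All but the first contain $\mathtt{ryr}$ or $\mathtt{bb}$, which the Chin
lacks. So the Sint fits, and in only one way, exactly when the demanded colors
are $\mathtt{byry}=(1,-1,0,-1)$. This means $c_s(5,w)=(-1,1,0)$, that is,
$s=(0,(-1)^w,0)$. This state is $[0,0]$ for $w=3$ and $[1,1]$ for $w=2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

An \emph{exact cover system} in the variables $z_1,\dots,z_n\in\{0,1\}$
consists of $m\geq1$ equations
\begin{equation}
\label{eq:system}
\sum_{k\in E_j}z_k=1\qquad(1\leq j\leq m),
\end{equation}
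where $E_j\subseteq\{1,\dots,n\}$ and the sums are taken in the integers. The
next lemma is known; its proof uses Tseitin's device~\cite{Tse} of introducing
a variable for each gate.

\begin{lemma}
\label{lem:sat}
Given a formula $\varphi$, one can compute in polynomial time an exact cover
system with exactly $\sharpsat(\varphi)$ solutions.
\end{lemma}

\begin{proof}
Convert $\varphi$ into a NOR circuit of linear size with the same inputs,
using $\neg a=\NOR(a,a)$, $a\vee a'=\neg\NOR(a,a')$, and
$a\wedge a'=\NOR(\neg a,\neg a')$. Take one variable for each input and each
gate. For each gate $g=\NOR(a,a')$, take three new variables $p,q,t$ and the
equations
\[
a+g+p=1,\qquad a'+g+q=1,\qquad p+q+t=1.
\]
If $a=a'=0$, then $p=q=1-g$, and the only solution is $(g,p,q,t)=(1,0,0,1)$.
Otherwise $g=0$, and the only solution is $(0,\,1-a,\,1-a',\,a+a'-1)$. Each
assignment to the inputs therefore extends in exactly one way, and the
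extension evaluates the gates correctly. Finally, add the equation that sets
the output variable to $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let~\eqref{eq:system} be the system given by Lemma~\ref{lem:sat}, and put
$E_0=\emptyset$. The puzzle $\A$ consists of the blocks $B_{i,j}$ with
$0\leq i\leq 2n+1$ and $0\leq j\leq m$. Row $2k-1$ will carry $z_k$ in its
first bits, and column $j$ will accumulate the sum over $E_j$ in its second
bits. The blocks are linked and pinned as follows.
\begin{enumerate}
\item Consecutive blocks of a row are linked by an X-WIRE.
\item For $k\in E_j$, the blocks $B_{2k-1,j}$ and $B_{2k,j}$ are linked by an
ADD. All other pairs of consecutive blocks of a column are linked by a Y-WIRE.
\item The blocks of row $0$ and the blocks $B_{2k,0}$, $1\leq k\leq n$, are
pinned to $0$. The blocks $B_{2n+1,j}$, $1\leq j\leq m$, are pinned to $1$.
\end{enumerate}
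This puzzle has at most $40(2n+2)(m+1)$ tiles and is computable in polynomial
time.

Two adjacent tiles of $\A$ are two Chins of one block, or the tips of a link,
or a Sint and a Chin of its block. By Lemmas~\ref{lem:rigid}
and~\ref{lem:pin}, the solutions of $\A$ thus correspond bijectively to the
assignments of states to blocks under which the tips of each link match and
each block pinned to $e$ has state $[e,e]$.

Consider such an assignment. Column $0$ contains no ADD, so every block is
connected by wires to the pinned block $B_{0,0}$. By Lemma~\ref{lem:link}, all
states are boolean, and the first bit is constant along each row. Write
$[x_i,y_{i,j}]$ for the state of $B_{i,j}$. The pins give $x_i=0$ for even
$i$, $x_{2n+1}=1$, and $y_{0,j}=0$. Put $z_k=x_{2k-1}$ for $1\leq k\leq n$.
As we go up a column, a Y-WIRE keeps the second bit, and an ADD from row
$2k-1$ to row $2k$ increases it by $x_{2k-1}-x_{2k}=z_k$. Hence
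\begin{equation}
\label{eq:sums}
y_{i,j}=\sum_{k\in E_j,\ 2k\leq i}z_k .
\end{equation}
So $z=(z_1,\dots,z_n)$ determines all states, and the pins in the top row
force $z$ to satisfy~\eqref{eq:system}.

Conversely, let $z$ satisfy~\eqref{eq:system}. Define the $x_i$ as above and
the $y_{i,j}$ by~\eqref{eq:sums}. Each $y_{i,j}$ is a partial sum of bits whose
total is at most $1$, so it is a bit. The states $[x_i,y_{i,j}]$ agree with
all pins, and by Lemma~\ref{lem:link} the tips of all links match.

The solutions of $\A$ are therefore in bijection with those
of~\eqref{eq:system}, and $\sharptrp(\A)=\sharpsat(\varphi)$.
\end{proof}

\section{Unique Solvability is DP-Complete under Randomized Reductions}
\label{sec:unique}

The application in~\cite{BR1} follows by the argument given there. Write
$L\randomized L'$ if some randomized polynomial-time algorithm maps each member
of $L$ into $L'$ with at least inverse polynomial probability, and never maps a
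nonmember into $L'$. Valiant and Vazirani~\cite{VV} proved that Unique-SAT, the
set of formulas with exactly one satisfying assignment, is
$\randomized$-complete for DP.

\begin{theorem}
$\textup{Unique-TRP}$ is $\randomized$-complete for $\mathrm{DP}$, even when
restricted to puzzles made of the two tiles of Theorem~\ref{thm:main}.
\end{theorem}

\begin{proof}
Having at least one solution and having at least two solutions are both NP
properties, so the problem is in DP. The map of Theorem~\ref{thm:main} is a
deterministic many-one reduction from Unique-SAT to the restricted problem.
Composing it with the reductions of Valiant and Vazirani gives hardness.
\end{proof}

\end{document}
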